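# When Does Learned Action Noise Vanish? Policy Gradients and Ellipsoid Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

*Policy gradient* (PG) methods often learn the variance of a Gaussian policy together with its mean, and then deploy the mean alone. Existing guarantees for this practice assume that the learned variance becomes small. We determine which linear policy classes rule out a stable positive variance by their structure alone. With finitely many states and continuous actions, no environment has a strict local maximum at positive variance if and only if the features are *whitening*. This means that, in some positive semidefinite inner product, each feature vector has unit length and is orthogonal to those of all later states that lack a parameter of their own. The same condition decides whether noise can ever beat the best deterministic policy of the class. When it fails, learning the variance can converge almost surely to a suboptimal mean, even where the deterministic return is strongly concave. We also find how many features are needed. For horizon $T$, the best design uses exactly $T$. Gaussian random features require $\Theta(\Delta+\sqrt{n+m})$, where $n$, $m$ and $\Delta$ are the numbers of vertices and edges, and the maximum degree, of the graph joining states that can occur in one episode. This extends the quadratic law of random ellipsoid fitting to every graph of orthogonality constraints.

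## 1. Introduction

*Policy gradient* (PG) methods explore by perturbing a deterministic controller. *Action-based* (AB) methods, such as GPOMDP (Baxter & Bartlett, 2001), add fresh noise to every action. *Parameter-based* (PB) methods, such as PGPE (Sehnke et al., 2010), perturb the parameters once per episode. In both cases the noise is often removed before deployment.

Montenegro et al. (2024) justify this last step when the noise level $\sigma$ is small and fixed. Montenegro et al. (2025) study two ways of varying it. Their algorithm `PES` lowers $\sigma$ on a schedule and reaches an optimal deterministic policy under gradient domination. The more common procedure, which they call `SL-PG`, learns $\sigma$ by gradient ascent. Their guarantee for `SL-PG` concerns the best *stochastic* policy. To pass to a deterministic one, they must assume that all nearly optimal policies have small $\sigma$, and they leave the behavior of the learned $\sigma$ open.

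For PB exploration the return is an average of deterministic returns, so noise cannot improve the optimum. For AB exploration it can. Independent perturbations move the actions in directions that the parameters cannot produce, and the learner may keep the noise for that reason. Since the designer chooses the policy class and does not know the environment, we ask: *For which policy classes does learned action noise have no stable positive level, whatever the environment?* We give an exact answer for linear policies.

**Original Contribution.** The answer is a semidefinite feasibility problem in the features.

- In Section 3, we define *whitening* features. They are necessary and sufficient both for the absence of strict local maxima with $\sigma>0$ and for deterministic policies to be optimal within the class.
- In Section 4, we turn to `SL-PG`. With whitening features and generic rewards, almost every bounded trajectory of its gradient flow has $\sigma\to0$. With any other features, there is an environment where `SL-PG` almost surely deploys a suboptimal policy although a schedule succeeds.
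- In Section 5, we compute the number of features required, exactly for designed features and up to universal constants for random ones.

Section 6 discusses related work. All proofs are in the appendix.

## 2. Linear Policies with Learned Action Noise

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $e_s$ for coordinate vectors, and $M\succeq0$ for symmetric positive semidefinite matrices. The class $C_b^\infty$ consists of bounded smooth functions whose derivatives of each order are bounded.

**Markov Decision Processes.** Fix a set $\mathcal S$ of $n$ states, the action space $\mathbb R$, and a discount $\gamma\in(0,1)$. Fix also a transitive relation $\to$ on $\mathcal S$, where $s\to s'$ means that $s'$ is allowed to occur after $s$ in an episode. A state is *recurrent* if $s\to s$. The empty relation describes contextual bandits. Ordering states by a time index describes finite-horizon problems. The full relation imposes no restriction.

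An *environment* consists of an initial distribution $\rho$ with full support, rewards $r(s,\cdot)\in C_b^\infty$, and transition probabilities $p(s'|s,\cdot)\in C_b^\infty$ that vanish unless $s\to s'$. We allow $\sum_{s'}p(s'|s,a)\le1$, with the missing mass ending the episode.

**Action-Based Exploration.** Each state has a feature vector $x_s\in\mathbb R^d$, with $d\ge1$. These vectors are the rows of $X\in\mathbb R^{n\times d}$. In Sections 3 and 4, we remove redundant parameters, so that $X$ has rank $d$. In state $s$ the policy plays
$$a=x_s^\top\theta+\sigma z,$$
where $z\sim\mathcal N(0,1)$ is drawn afresh at each step. Its expected discounted return is $J_{\rm A}(\theta,\sigma)$. We set
$$J_{\rm D}(\theta):=J_{\rm A}(\theta,0),\qquad J^*_{\rm A}(\sigma):=\sup_{\theta\in\mathbb R^d} J_{\rm A}(\theta,\sigma),\qquad J_{\rm D}^*:=J_{\rm A}^*(0).$$

**Learning the Stochasticity.** `SL-PG` performs gradient ascent on $J_{\rm A}(\theta,e^\xi)$ jointly in $(\theta,\xi)$. Following Montenegro et al. (2025, Assumption 4.2), we say that *weak gradient domination* (WGD) holds on a set $\Theta$ if
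$$J_{\rm D}^*-J_{\rm D}(\theta)\le\alpha_{\rm D}\|\nabla J_{\rm D}(\theta)\|+\beta_{\rm D}\qquad\text{for all }\theta\in\Theta.$$

## 3. Whitening Features

Action noise can be useful as soon as two consecutive states share a parameter.

**Example 3.1.** Let $\mathcal S=\{1,2\}$ with $1\to2$, uniform $\rho$, and $x_1=x_2=1$. Take
$$p(2|1,a)=\tfrac14(2+\sin a),\quad r(1,a)=(1+\tfrac\gamma2)\sin a+\tfrac\gamma8\sin^2a,\quad r(2,a)=-\sin a.$$
With $a=\theta+\sigma z$, the return is $J_{\rm A}=\frac{\gamma}{16}\big(\mathbb E[\sin^2a]-2(\mathbb E\sin a)^2\big)$. Thus $J_{\rm D}^*=0$, whereas $J_{\rm A}(0,\sigma)>0$ for every $\sigma>0$.

Call a state $s$ *private* if $x_s$ lies outside the span of the other feature vectors. Equivalently, some change of $\theta$ alters the action at $s$ and nowhere else. The other states are *shared*.

**Definition 3.1** (Whitening Features). *The features are whitening if there is a matrix $M\succeq0$ such that*
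$$x_s^\top Mx_s=1\ \text{ for all }s,\qquad x_s^\top Mx_{s'}=0\ \text{ whenever }s\to s'\text{ and }s'\text{ is shared}.$$

The first requirement places the features on a centered, possibly degenerate, ellipsoid. If all states are shared, the two requirements say that one parameter perturbation drawn from $\mathcal N(0,\sigma^2M)$ produces white action noise along every admissible sequence of states. Tabular features are whitening, and appending features preserves the property.

**Theorem 3.1** (Characterization). *The following are equivalent:*

1. *The features are whitening.*
2. *In every environment, $J_{\rm A}^*(\sigma)$ is nonincreasing in $\sigma\ge0$.*
3. *In every environment, $J_{\rm A}(\theta,\sigma)\le J_{\rm D}^*$ for all $\theta$ and $\sigma$.*
4. *In no environment does $J_{\rm A}$ have a strict local maximum $(\theta,\sigma)$ with $\sigma>0$.*

No concavity or realizability is assumed. In particular, the best policy of a whitening class may be far from optimal among all policies. Sufficiency rests on the following identity.

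**Lemma 3.2** (Heat Equation for $J_{\rm A}$). *Let $M$ satisfy Definition 3.1. In every environment there is a bounded vector field $b(\theta,\sigma)$ such that, for $\sigma>0$,*
$$\frac1\sigma\,\partial_\sigma J_{\rm A}=\operatorname{tr}\big(M\nabla^2_\theta J_{\rm A}\big)+b^\top\nabla_\theta J_{\rm A}.\tag{1}$$
*Hence, with $B:=\operatorname{tr}M+\sup\|b\|$, the bounds $\|\nabla_\theta J_{\rm A}\|\le\epsilon$ and $\nabla_\theta^2J_{\rm A}\preceq\epsilon I$ imply $\partial_\sigma J_{\rm A}\le B\epsilon\sigma$.*

In words, whenever more noise would increase the return at first order, a change of the mean would increase it at first or second order.

**Remark 3.1** (Extensions). For vector actions with mean $\theta^\top x_s$ and isotropic noise, (1) holds after summing over the columns of $\theta$. Counterexamples can ignore all action coordinates but one, so statements 1–3 remain equivalent. Lemma 3.2 does not use the rank of $X$, so it also applies to the linear last layer of a neural policy. Statements 2 and 3 extend to arbitrary initial distributions by continuity.

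## 4. `SL-PG`: Convergence and Failure

With whitening features, (1) makes every nondegenerate stationary point with $\sigma>0$ unstable. To exclude degenerate cases, such as identically zero rewards, we consider the rewards
$$r_c(s,a):=r(s,a)+c_{s,0}+c_{s,1}\sin a+c_{s,2}\cos a,\qquad c\in\mathbb R^{3n}.$$

**Theorem 4.1** (The Noise Vanishes). *Let the features be whitening and fix an environment. For almost every $c$ and almost every initial point, the gradient ascent flow of $J_{\rm A}(\theta,e^\xi)$ with rewards $r_c$ has the following property. If $\theta$ and $\sigma=e^\xi$ remain bounded, then*
$$\sigma\to0\qquad\text{and}\qquad\nabla J_{\rm D}(\theta)\to0.$$
*If WGD also holds along the trajectory, then $\liminf J_{\rm D}(\theta)\ge J_{\rm D}^*-\beta_{\rm D}$.*

Compared with Montenegro et al. (2025, Section 7), this needs no gradient domination in $(\theta,\xi)$, no lower bound on $\sigma$, and no hypothesis on the variance of nearly optimal policies. On the other hand, it is an asymptotic statement about exact gradients and gives no sample complexity.

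Without whitening, even concavity does not prevent failure.

**Theorem 4.2** (The Noise Persists). *Suppose the features are not whitening. For every sufficiently large $R$, there is an environment with the following properties on $\Theta=\{\|\theta\|\le R\}$.*

*(a) $J_{\rm D}$ is strongly concave on $\Theta$ and attains its global maximum in the interior. Thus WGD holds on $\Theta$ with $\alpha_{\rm D}=2R$ and $\beta_{\rm D}=0$.*

*(b) $J_{\rm A}$ is strongly concave in $(\theta,\sigma^2)$ for $\theta\in\Theta$ and $0\le\sigma\le R$. Its maximizer $(\theta^\circ,\sigma^\circ)$ on this set is interior, and*
$$J_{\rm D}(\theta^\circ)<J_{\rm D}^*<J_{\rm A}(\theta^\circ,\sigma^\circ).$$

*(c) Fix any $\sigma_{\min}\in(0,\sigma^\circ)$. Run `SL-PG` with GPOMDP estimates, projection onto $\Theta\times[\log\sigma_{\min},\log R]$, and step sizes with $\sum_k\delta_k=\infty$ and $\sum_k\delta_k^2<\infty$. From every initial point, $(\theta_k,\sigma_k)\to(\theta^\circ,\sigma^\circ)$ almost surely.*

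In this environment, each transition probability is identically zero or bounded away from zero, so its logarithm is Lipschitz and smooth wherever it is finite. Each phase of `PES` on $\Theta$ with $\sigma\le R$ is a strongly concave problem, and its solution tends to the deterministic optimum as $\sigma\to0$. Thus *every* non-whitening class separates scheduled from learned stochasticity.

## 5. The Number of Features Required

We first let the designer choose the features. Let $n_{\rm rec}$ be the number of recurrent states. Let $T$ be the largest length of a chain $s_1\to\dots\to s_T$ of nonrecurrent states, with $T=0$ if there are none.

**Theorem 5.1** (Designed Features). *The smallest dimension of whitening features is $n_{\rm rec}+T$.*

For a finite-horizon problem, a separate bias for each time step is therefore sufficient and of minimum size. It can be appended to any existing features. If every state can be revisited, only the tabular class is whitening.

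We now consider features drawn without regard to the order of visits. If $d<n$, all states are then shared almost surely, so a single recurrent state forces $d\ge n$. Suppose there are no recurrent states. Join $s$ and $s'$ by an edge if $s\to s'$ or $s'\to s$. Whitening is then almost surely equivalent to the existence of a *fit* for this graph, meaning a matrix $M\succeq0$ with
$$x_s^\top Mx_s=1\ \text{ on vertices},\qquad x_s^\top Mx_{s'}=0\ \text{ on edges}.$$
We determine when a fit exists for an arbitrary graph.

**Theorem 5.2** (Random Features). *Consider a simple graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, and put*
$$\kappa:=\max\big\{\Delta+1,\sqrt{n+2m}\big\}.$$
*Let the $x_s$ be independent $\mathcal N(0,I_d)$ vectors. There are universal constants $C,c>0$ such that:*

*(a) if $d<\kappa/3$, almost surely there is no fit;*

*(b) if $d\ge C\kappa$, there is a fit with probability at least $1-Ce^{-cd}$.*

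The case $m=0$ is classical ellipsoid fitting. There, for fixed $\eta>0$ and $d\to\infty$, the probability of a fit tends to one if $n\le(1-\eta)d^2/4$ and to zero if $n\ge(1+\eta)d^2/4$ (Misiakiewicz & Wen, 2026; de la Cerda et al., 2026; Koehler & Sohn, 2026). Combining these results with Theorem 3.1 gives the dimensions at which action noise ceases to be useful in every environment:

| Order of visits | Designed features | Gaussian features |
|---|---|---|
| Bandit with $n$ contexts | $1$ | $(2+o(1))\sqrt n$ |
| $N$ separate tasks, each with $T\ge2$ fully connected layers of $W$ states | $T$ | $\Theta(WT\sqrt N)$ |
| All $n$ states recurrent | $n$ | $n$ |

In the second row, a tabular policy has $WTN$ parameters. Random features save a factor of order $\sqrt N$ across tasks, but only a constant factor within one task.

**Remark 5.1** (Bias and Normalization). A constant feature, or normalization of the $x_s$, makes the bandit condition automatic. Neither device removes the necessary conditions $\Delta<d$ and $m\le4d^2$ for otherwise Gaussian features (Appendix C.2).

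## 6. Related Work

The closest work is Montenegro et al. (2025), which introduces the comparison between `PES` and `SL-PG`. That randomization can help a restricted policy is classical (Singh et al., 1994). The relation between the variance gradient and the curvature of the action value is also known (Ciosek & Whiteson, 2020). It implies that the variance decreases in a one-step problem with strongly concave reward; see, for example, Nishimori & Parmas (2026). Theorem 3.1 places its condition on the policy class instead of the rewards, and shows that this condition is necessary.

The heat equation is a standard tool in Gaussian continuation (Mobahi & Fisher, 2015; Iwakiri et al., 2022). Bolland et al. (2023) interpret Gaussian policies as continuations of deterministic ones. State-dependent exploration uses parameter noise to generate action noise (Rückstieß et al., 2008; Raffin et al., 2021). This idea underlies the sufficiency part of Theorem 3.1 when all states are shared. Our Hessian formula is a version of the usual policy Hessian decomposition (Furmston et al., 2016).

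Saunderson et al. (2012) study ellipsoid fitting, its dual certificates, and a block-diagonal variant. The separation argument in Appendix B.2 is of the same kind as theirs. Feasibility for $n\le cd^2$ random points was proved by Hsieh et al. (2023), Tulsiani & Wu (2023), and Bandeira et al. (2024), before the sharp results quoted above. From that literature we take the strategy of correcting the identity matrix through an inverse Gram matrix. A fit is also an orthonormal representation, in the sense of Lovász (1979), of the complementary graph, constrained to be a linear image of given vectors. We know of no earlier threshold for this problem on general graphs. To handle the dependence between edge constraints, we compare moments with those of a complete graph and let independent coordinate blocks correct one another's errors.

## 7. Conclusion

For linear Gaussian policies on a finite state space, one semidefinite program decides whether some environment can hold the learned noise at a strict local maximum with positive variance. Time-dependent biases remove this possibility in episodic problems, while random features do so at dimension of order $\Delta+\sqrt{n+m}$. Two questions remain open: a finite-sample version of Theorem 4.1, and the sharp constant in Theorem 5.2 for graphs with edges.

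## A. Proofs of Section 3

### A.1. Derivatives of the Return

In Appendices A and B, set $t:=\sigma^2/2$ and $J(\theta,t):=J_{\rm A}(\theta,\sigma)$. For a vector $u\in\mathbb R^n$ of mean actions, define
$$\bar r_s:=\mathbb E\,r(s,u_s+\sigma z),\qquad P_{ss'}:=\mathbb E\,p(s'|s,u_s+\sigma z).$$
A prime on $\bar r$ or $P$ differentiates row $s$ with respect to $u_s$. Gaussian smoothing gives $\partial_t\bar r=\bar r''$ and $\partial_tP=P''$. Hence all derivatives of $\bar r$ and $P$ are bounded and continuous up to $t=0$. Since $P$ is substochastic and $\gamma<1$, the same holds for
$$G:=(I-\gamma P)^{-1},\qquad V:=G\bar r,\qquad\omega:=G^\top\rho,\qquad F(u,t):=\rho^\top V.$$
We have $J(\theta,t)=F(X\theta,t)$ and $\omega_s\ge\rho_s>0$.

**Lemma A.1.** *Let $q:=\bar r'+\gamma P'V$, $h:=\bar r''+\gamma P''V$, and $C_{ss'}:=\gamma\omega_s(P'G)_{ss'}q_{s'}$. Then*
$$\partial_{u_s}F=\omega_sq_s,\qquad\partial_tF=\sum_s\omega_sh_s,\qquad\nabla_u^2F=\operatorname{diag}(\omega_sh_s)+C+C^\top.$$
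*Moreover, $C_{ss'}=0$ unless $s\to s'$.*

*Proof.* Differentiating $V=\bar r+\gamma PV$ gives $\partial_{u_s}V=q_sGe_s$ and $\partial_tV=Gh$. This proves the first two formulas. Next,
$$\partial_{u_s}\omega_{s'}=\gamma\omega_s(P'G)_{ss'},\qquad\partial_{u_s}q_{s'}=\mathbf 1\{s=s'\}h_s+\gamma(P'G)_{s's}q_s.$$
The product rule applied to $\omega_{s'}q_{s'}$ gives the Hessian. Finally, $P'G=\sum_{j\ge0}\gamma^jP'P^j$ is supported on $\to$ by transitivity. ∎

### A.2. Proof of Lemma 3.2

Put $K:=XMX^\top$. Its diagonal entries equal one, and $K_{ss'}C_{ss'}=0$ whenever $s'$ is shared. By Lemma A.1,
$$\operatorname{tr}(M\nabla_\theta^2J)=\operatorname{tr}(K\nabla_u^2F)=\partial_tJ+2\sum_{s'\text{ private}}\sum_sK_{ss'}C_{ss'}.$$
For private $s'$, choose $\theta^{(s')}$ with $X\theta^{(s')}=e_{s'}$. Then $\omega_{s'}q_{s'}=\langle\theta^{(s')},\nabla_\theta J\rangle$. Since $\partial_t=\sigma^{-1}\partial_\sigma$, equation (1) holds with
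$$b:=-2\gamma\sum_{s'\text{ private}}\sum_sK_{ss'}\frac{\omega_s}{\omega_{s'}}(P'G)_{ss'}\,\theta^{(s')}.$$
This field is bounded because $\omega_{s'}\ge\rho_{s'}$. The last assertion follows from $M\succeq0$. ∎

### A.3. Proof of Theorem 3.1

**1 implies 2.** Fix $0\le t_0<t_1$ and $\epsilon>0$. Let $\psi(\theta):=\sqrt{1+\|\theta\|^2}$, so that $\|\nabla\psi\|\le1$ and $\nabla^2\psi\preceq I$. As $J$ is bounded, the function
$$J(\theta,t)-\epsilon\psi(\theta)-\epsilon(B+1)(t-t_0)$$
attains its maximum on $\mathbb R^d\times[t_0,t_1]$. At a maximizer with $t>t_0$, we would have $\|\nabla_\theta J\|\le\epsilon$, $\nabla^2_\theta J\preceq\epsilon I$, and $\partial_tJ\ge\epsilon(B+1)$. This contradicts Lemma 3.2. The maximum is therefore attained at $t_0$. Letting $\epsilon\to0$ gives $J(\theta,t_1)\le\sup J(\cdot,t_0)$ for every $\theta$.

**1 implies 4.** Suppose $J$ has a strict local maximum with $t>0$. Take a closed ball around it, inside $\{t>0\}$, on which it is the unique maximizer. For small $\epsilon>0$, the function $J-\epsilon t$ attains its maximum on this ball at an interior point. There $\nabla_\theta J=0$, $\nabla^2_\theta J\preceq0$, and $\partial_tJ=\epsilon$, contradicting (1).

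**Remaining implications.** Statement 2 implies statement 3. If statement 1 fails, Theorem 4.2(b), proved independently below, shows that statements 3 and 4 both fail. ∎

## B. Proofs of Section 4

### B.1. Proof of Theorem 4.1

**Stationary points are generically unstable.** Fix $(\theta,t)$ with $t>0$. Smoothing multiplies sine and cosine by $e^{-t}$, and the Wronskian of $1,\sin,\cos$ never vanishes. Thus $c\mapsto(\bar r,\bar r',\bar r'')$ is an affine bijection of $\mathbb R^{3n}$. Holding $\bar r$ fixed leaves $V$ unchanged, while $q$ and $h$ can take any values. Also, $\omega$ does not depend on $c$. Since $X$ has rank $d$, the affine map
$$c\longmapsto\nabla_{(\theta,t)}J=\big(X^\top\operatorname{diag}(\omega)q,\ \omega^\top h\big)$$
is onto $\mathbb R^{d+1}$. By the parametric transversality theorem, for almost every $c$ all stationary points with $t>0$ have nonsingular Hessian.

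Fix such a $c$. These stationary points are isolated, hence countable. At each of them, (1) gives $\operatorname{tr}(M\nabla_\theta^2J)=0$. As $M\ne0$, the Hessian is not negative definite, so it has a positive eigenvalue. The change of variable $t=e^{2\xi}/2$ preserves its signature. By the stable manifold theorem, the initial points whose trajectories converge to one of these stationary points form a null set.

**All other bounded trajectories lose their noise.** Consider a trajectory outside this null set with $\theta$ and $\sigma$ bounded. Its limit set in the coordinates $(\theta,\sigma)$ is compact and connected. Every limit point with $\sigma>0$ is stationary, as for any gradient flow. Such a point would be isolated in the limit set, and hence would be the whole limit set. This has been excluded, so $\sigma\to0$.

The return is bounded and increases at a rate of at least $\|\nabla_\theta J\|^2$, so this quantity is integrable in time. It is also Lipschitz in time, because the derivatives of $J$ and the velocities of $\theta$ and $t$ are bounded. Hence $\nabla_\theta J\to0$. Finally, $\|\nabla_\theta J(\theta,t)-\nabla J_{\rm D}(\theta)\|=O(t)$, which gives $\nabla J_{\rm D}(\theta)\to0$. WGD yields the last claim. ∎

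### B.2. Proof of Theorem 4.2

We obtain a certificate that whitening fails, realize it as the derivatives of a return, and rescale the environment around that point.

**Step 1: A certificate.** Let $\mathcal P:=\{(s,s'):s\to s',\ s'\text{ shared}\}$. Consider the linear space of matrices
$$H=X^\top\big(\operatorname{diag}(y)+C+C^\top\big)X,\tag{2}$$
where $\sum_sy_s=0$ and $C$ is supported on $\mathcal P$. Suppose it contains no negative definite matrix. By separation, some nonzero $M\succeq0$ is orthogonal to it. Then $XMX^\top$ has constant diagonal and vanishes on $\mathcal P$. This matrix is nonzero and positive semidefinite, so its diagonal is positive. A multiple of $M$ then satisfies Definition 3.1, a contradiction.

We can therefore choose $y$ and $C$ for which (2) is negative definite. After adding a small positive constant to the entries of $y$, it remains negative definite and
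$$\tau:=\sum_sy_s>0.$$

**Step 2: Realizing the certificate.** Let $\rho$ be uniform, and put
$$P^0_{ss'}:=\frac{\mathbf 1\{s\to s'\}}{2n},\qquad\omega^0:=(I-\gamma P^0)^{-\top}\rho.$$
For each shared $s$, some vector in $\ker X^\top$ has a nonzero coordinate at $s$. Thus a generic $g\in\ker X^\top$ is nonzero at all shared states. Define $q_s:=g_s/\omega_s^0$ and
$$D_{ss'}:=\frac{C_{ss'}}{\gamma\omega^0_sq_{s'}}\ \text{ on }\mathcal P,\qquad D_{ss'}:=0\ \text{ elsewhere},\qquad P^1:=D(I-\gamma P^0).$$
By transitivity, $P^1$ is supported on $\to$. Multiplying $g$ by a large constant ensures $|P^1_{ss'}|\le1/(4n)$. Set
$$p(s'|s,a):=P^0_{ss'}+P^1_{ss'}\sin a,\qquad r(s,a):=q_s\sin a+\frac{y_s}{\omega^0_s}(1-\cos a).$$
Allowed transitions have probability between $1/(4n)$ and $3/(4n)$, so this is an environment.

Call its return $J^0$. At $(\theta,t)=(0,0)$ we have $V=0$, $\omega=\omega^0$, and $P'G=D$. Lemma A.1 gives, at this point,
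$$J^0=0,\qquad\nabla_\theta J^0=X^\top g=0,\qquad\nabla^2_\theta J^0=H,\qquad\partial_tJ^0=\tau.\tag{3}$$

Since $H$ is negative definite and $X$ is injective, there are $\delta>0$ and $c_0\in(0,1)$ such that $J^0(\theta,0)\le-c_0\|\theta\|^2$ whenever $\|X\theta\|_\infty\le2\delta$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $[-1,1]$ and one outside $[-2,2]$. Subtract $W\chi(a/\delta)$ from every reward, keeping the names $r$ and $J^0$. This preserves (3) and never increases the return. If $\|X\theta\|_\infty>2\delta$, it lowers the deterministic return by at least $W/n$. For large $W$, therefore,
$$J^0(\theta,0)\le-c_0\min\{\|\theta\|^2,1\}\qquad\text{for all }\theta.\tag{4}$$

**Step 3: Rescaling.** Choose a state $s_0$ with $x:=x_{s_0}\ne0$. For $\Lambda\ge1$, let $w(a):=-\tau e^a(1-\chi(a/\Lambda))$. For $\eta>0$, take the environment with transitions $p(s'|s,\eta a)$ and rewards
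$$\eta^{-2}r(s,\eta a)+\mathbf 1\{s=s_0\}\,w(a)/\omega^0_{s_0}.$$
Writing $\omega(\theta,t)$ for the occupancy vector of Step 2, its return is
$$J(\theta,t)=\eta^{-2}J^0(\eta\theta,\eta^2t)+\frac{\omega_{s_0}(\eta\theta,\eta^2t)}{\omega^0_{s_0}}\,\mathbb E\,w\big(x^\top\theta+\sqrt{2t}\,z\big).$$
As $\eta\to0$, the first term tends to $\frac12\theta^\top H\theta+\tau t$ by (3), and the ratio tends to one. Both limits hold in $C^2$ on compact subsets of $\mathbb R^d\times[0,\infty)$.

The derivatives of $w(a)+\tau e^a$ up to order four are $O(e^a\mathbf 1\{|a|\ge\Lambda\})$, uniformly in $\Lambda$. Their Gaussian averages tend to zero uniformly on compact sets as $\Lambda\to\infty$. Choosing first $\Lambda$ large and then $\eta$ small, we can thus make $J$ arbitrarily $C^2$-close on $\Theta\times[0,R^2/2]$ to
$$Q(\theta,t):=\tfrac12\theta^\top H\theta+\tau t-\tau e^{x^\top\theta+t}.$$

The Hessian of $Q$ is negative definite everywhere. Its stationary point is
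$$\bar\theta=\tau H^{-1}x,\qquad\bar t=-\tau x^\top H^{-1}x>0,$$
and
$$\nabla_\theta Q(\bar\theta,0)=\tau(1-e^{-\bar t})\,x\ne0.$$
Take $R>\max\{\|\bar\theta\|,\sqrt{2\bar t},\sqrt{\tau/c_0}\}$. For a close enough approximation, $J$ is strongly concave on $\Theta\times[0,R^2/2]$. Its maximizer $(\theta^\circ,t^\circ)$ is close to $(\bar\theta,\bar t)$, so it is interior and satisfies $\nabla J_{\rm D}(\theta^\circ)\ne0$.

**Step 4: Conclusions.** By (4) and $w\le0$,
$$J_{\rm D}(\theta)\le-c_0\min\{\|\theta\|^2,\eta^{-2}\},\qquad J_{\rm D}(0)=-\tau.$$
If also $\eta^2<c_0/\tau$, the global maximum of $J_{\rm D}$ is attained in $\{\|\theta\|^2\le\tau/c_0\}$. Concavity on $\Theta$ gives $J_{\rm D}^*-J_{\rm D}(\theta)\le2R\|\nabla J_{\rm D}(\theta)\|$, proving (a).

The first inequality in (b) follows from $\nabla J_{\rm D}(\theta^\circ)\ne0$. The second follows because the unique maximizer of $J$ on the product set has $t^\circ>0$.

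For (c), we use the following case of Davis et al. (2020, Section 6). Consider a smooth function on a compact convex set, taking finitely many values at its constrained stationary points. Run projected stochastic gradient ascent with unbiased estimates of bounded variance and the stated step sizes. Then almost surely every limit point is a constrained stationary point.

GPOMDP has bounded variance here because rewards are bounded, $\gamma<1$, and $\sigma\ge\sigma_{\min}$. The constraint set is a product and $dt/d\xi>0$, so constrained stationarity is the same in $(\theta,\xi)$ and in $(\theta,t)$. By (b), there is exactly one such point. The iterates therefore converge to it. ∎

## C. Proofs of Section 5

### C.1. Proof of Theorem 5.1

For whitening features, each recurrent state is private, since otherwise $x_s^\top Mx_s$ would equal both one and zero. Take a chain of $T$ nonrecurrent states. The features of its shared members are orthonormal for $M$, hence linearly independent. No linear relation among feature vectors involves a private state. Thus the chain and the recurrent states together give $n_{\rm rec}+T$ independent vectors.

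Conversely, define the *level* of a nonrecurrent state as the largest length of a chain of nonrecurrent states ending there. Use one indicator feature for each recurrent state and one for each of the $T$ levels. Recurrent states are private, and levels strictly increase along $\to$. Hence $M=I$ satisfies Definition 3.1. ∎

### C.2. Proof of Theorem 5.2(a)

We show that, outside a Lebesgue-null set of matrices $X$, the existence of a fit implies
$$n\le d^2,\qquad\Delta<d,\qquad m\le4d^2.$$
Together these give $\kappa\le3d$.

**Vertices.** Suppose $n>d(d+1)/2$. Generically, the first $d(d+1)/2$ matrices $x_sx_s^\top$ form a basis of the symmetric matrices, so their constraints determine $M$. The next vector must then lie in the null set $\{x:x^\top Mx=1\}$.

**Degree.** Generically, any $d$ feature vectors span $\mathbb R^d$. If $s$ has $d$ neighbors, the edge constraints force $Mx_s=0$, which is impossible.

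**Edges.** Suppose $\Delta<d$ and $m>4d^2$. Let $M$ be a fit of rank $r\ge1$, and write $M=A^\top A$ with $A\in\mathbb R^{r\times d}$ of rank $r$. Number the vertices, and put $k:=\lfloor r/2\rfloor$. Call $s$ *dependent* if $Ax_s$ lies in the span of at most $k$ vectors $Ax_j$ with $j<s$. The images of any $k+1$ or fewer nondependent vertices are linearly independent: otherwise the last vertex in a linear relation would be dependent.

*Case 1: more than $2d$ vertices are dependent.* For each dependent $s$, record a set $I_s$ of at most $k$ earlier vertices witnessing this. Given $A$ and the earlier features, $x_s$ lies in the preimage of $\operatorname{span}\{Ax_j:j\in I_s\}$. This subspace has codimension at least $r-k\ge r/2$. These lower bounds sum to more than $dr$.

*Case 2: at most $2d$ vertices are dependent.* Deleting them leaves at least $m-2d\Delta>2d^2$ edges. For a remaining vertex $s$, let $b_s<d$ be its number of earlier remaining neighbors. Record a set $I_s$ of $\min\{b_s,k+1\}$ such neighbors. The vectors $A^\top Ax_j$, $j\in I_s$, are independent, and $x_s$ is orthogonal to them. Thus $x_s$ lies in a subspace of codimension
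$$\min\{b_s,k+1\}\ge\frac{b_sr}{2d}.$$
Again the codimensions sum to more than $dr$.

There are finitely many choices of $r$, the case, and the recorded sets. For each choice, the pairs $(A,X)$ satisfying the recorded conditions, including the rank and independence conditions, form a semialgebraic set. Choose $A,x_1,\dots,x_n$ in order and add the dimensions of the fibers. The matrix $A$ contributes $dr$, and the features contribute less than $nd-dr$. The set therefore has dimension less than $nd$, and so does its projection onto $X$. This projection is Lebesgue-null. ∎

**On Remark 5.1.** The degree and edge arguments use only orthogonality and $x_s^\top Mx_s>0$. These conditions are unchanged when each $x_s$ is multiplied by a nonzero scalar. Normalized Gaussian features, and Gaussian features with a constant coordinate, acquire a density after multiplication by independent Gaussian scalars. Both bounds therefore hold for them as well.

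### C.3. Proof of Theorem 5.2(b)

Let $E$ consist of all pairs $(s,s)$ and both orientations of every edge, and let $L:=\lceil\kappa\rceil$. Then $|E|\le L^2$, and each row and column of $E$ contains at most $L$ pairs.

**Lemma C.1** (Gram Matrix). *Let $v_s,w_s$ be independent $\mathcal N(0,I_k/k)$ vectors. Let $\Gamma$ be the Gram matrix of $(v_sw_{s'}^\top)_{(s,s')\in E}$ in the Frobenius inner product. There are universal $C_1,c_1>0$ such that, for $k\ge C_1L$,*
$$\mathbb P(\|\Gamma-I\|>1/2)\le4e^{-c_1k}.$$

*Proof.* Write the Gram matrices of $(v_s)$ and $(w_s)$ as $I+A$ and $I+B$. Then $\Gamma-I$ is the principal submatrix indexed by $E$ of
$$N:=A\otimes I+I\otimes B+A\otimes B.$$
For even $p$, expand the trace with cyclic indices:
$$\mathbb E\operatorname{tr}(\Gamma-I)^p=\sum_{(s_i,s_i')_{i\le p}\in E^p}\mathbb E\prod_{i=1}^pN_{(s_i,s_i'),(s_{i+1},s_{i+1}')}.\tag{5}$$

*Every summand is nonnegative.* Entries of $A$ and $B$ are averages of terms $gg'$ or $g^2-1$ in independent standard Gaussians. Each product in (5) therefore expands, with nonnegative coefficients, into products of independent factors $g^\alpha(g^2-1)^\beta$. By inclusion–exclusion, the mean of such a factor counts the perfect matchings of $\alpha+2\beta$ points that avoid $\beta$ prescribed disjoint pairs. In particular, it is nonnegative.

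*Counting equal summands.* A summand depends only on the partitions $\pi,\pi'$ of $\{1,\dots,p\}$ that record equalities among the $s_i$ and among the $s'_i$, respectively. Form a bipartite graph on the blocks of $\pi$ and $\pi'$, joining the two blocks that contain each $i$. It has no isolated vertices. In each component, the labels of one edge can be chosen in at most $L^2$ ways. Along a spanning tree, each further label can be chosen in at most $L$ ways. Thus at most $L^{|\pi|+|\pi'|}$ sequences in $E^p$ have pattern $(\pi,\pi')$.

*Comparison.* Replace $E$ by the full square $\{1,\dots,L+p\}^2$, and call the resulting matrices $\widetilde A,\widetilde B,\widetilde N$. Each pattern now occurs at least $L^{|\pi|+|\pi'|}$ times, with the same nonnegative weight. Hence
$$\mathbb E\operatorname{tr}(\Gamma-I)^p\le\mathbb E\operatorname{tr}\widetilde N^p\le(L+p)^2\,\mathbb E\|\widetilde N\|^p.\tag{6}$$

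The standard Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1) gives $\|\widetilde A\|\le C_2\max\{\delta,\delta^2\}$ with probability at least $1-2e^{-\lambda^2}$, where $\delta=(\sqrt{L+p}+\lambda)/\sqrt k$ and $\lambda\ge0$. For $L\le p\le k$, integration gives
$$a:=(\mathbb E\|\widetilde A\|^p)^{1/p}\le C_3\sqrt{p/k}.$$
By independence and the triangle inequality, $(\mathbb E\|\widetilde N\|^p)^{1/p}\le2a+a^2$. This is at most $1/8$ if $p\le c_2k$, for a small universal $c_2$.

When $k\ge4L/c_2$, choose an even $p\in[c_2k/2,c_2k]$. Then $p\ge L$, and Markov's inequality with (6) gives
$$\mathbb P(\|\Gamma-I\|>1/2)\le4p^24^{-p}\le4\cdot2^{-p}.\qquad∎$$

**Splitting the coordinates.** Let $\ell\ge2$ be a universal integer, fixed below, and put $k:=\lfloor d/(2\ell)\rfloor$. Split the first $2\ell k$ coordinates of $x_s/\sqrt k$ into vectors
$$v_s^1,w_s^1,\dots,v_s^\ell,w_s^\ell\in\mathbb R^k.$$
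We call the vectors with superscript $j$ the $j$th *block*. On $E$, define its error and its target correction by
$$\zeta^j_{ss'}:=\langle v_s^j,v_{s'}^j\rangle+\langle w_s^j,w_{s'}^j\rangle-2\cdot\mathbf 1\{s=s'\},\qquad f^j:=-\frac1{2(\ell-1)}\sum_{i\ne j}\zeta^i.$$
Both arrays are symmetric in $s,s'$. The target $f^j$ is independent of block $j$, and
$$\sum_j(\zeta^j+2f^j)=0.\tag{7}$$

Define $\mathcal A_j:\mathbb R^{k\times k}\to\mathbb R^E$ by $\mathcal A_j(Z)_{ss'}:=(v_s^j)^\top Zw_{s'}^j$. The matrix $\Gamma_j:=\mathcal A_j\mathcal A_j^*$ is the Gram matrix of Lemma C.1. On the event $\Gamma_j\succeq I/2$, set
$$Z_j:=\mathcal A_j^*\Gamma_j^{-1}f^j,\qquad\text{so that }\mathcal A_j(Z_j)=f^j.$$

**Bounding the corrections.** Condition on block $j$, with $\Gamma_j\succeq I/2$. For fixed unit vectors $y,y'\in\mathbb R^k$,
$$y^\top Z_jy'=\langle f^j,Y\rangle,\qquad Y:=\Gamma_j^{-1}\mathcal A_j(yy'^\top).$$
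Since $\|\Gamma_j^{-1}\mathcal A_j\|^2=\|\Gamma_j^{-1}\|\le2$, we have $\|Y\|_F\le\sqrt2$. Extend $Y$ by zeros to an $n\times n$ matrix and symmetrize it. This preserves $\langle f^j,Y\rangle$ and the norm bound.

By the definition of $f^j$, the variable $-\langle f^j,Y\rangle$ is an average of $2k(\ell-1)$ independent copies of
$$g^\top Yg-\operatorname{tr}Y,\qquad g\sim\mathcal N(0,I_n).$$
These are centered and have universally bounded subexponential norm. Bernstein's inequality therefore gives
$$\mathbb P\big(|y^\top Z_jy'|>1/2\ \big|\ \text{block }j\big)\le2e^{-c_3k(\ell-1)}$$
for a universal $c_3>0$.

The unit sphere has a $1/4$-net of size at most $9^k$, and $\|Z_j\|$ is at most twice the maximum of $|y^\top Z_jy'|$ over pairs from this net. Hence
$$\mathbb P\big(\|Z_j\|>1\ \big|\ \text{block }j\big)\le2\cdot81^ke^{-c_3k(\ell-1)}.$$
Fix $\ell$ so that $c_3(\ell-1)\ge1+\log81$. The right side is then at most $2e^{-k}$.

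If $d\ge C\kappa$ for a large universal $C$, then $k\ge C_1L$ and $k\ge d/(4\ell)$. By Lemma C.1 and a union bound, all $Z_j$ are defined and satisfy $\|Z_j\|\le1$, except with probability
$$\ell\big(4e^{-c_1k}+2e^{-k}\big)\le Ce^{-cd}.$$

**Assembling the fit.** On this event, let
$$M:=\frac1{2\ell k}\bigoplus_{j=1}^\ell\begin{pmatrix}I&Z_j\\Z_j^\top&I\end{pmatrix},$$
padded with zeros on the unused coordinates. Each block is positive semidefinite because $\|Z_j\|\le1$. For $(s,s')\in E$, equation (7) gives
$$x_s^\top Mx_{s'}=\frac1{2\ell}\sum_{j=1}^\ell\Big(2\cdot\mathbf 1\{s=s'\}+\zeta^j_{ss'}+f^j_{ss'}+f^j_{s's}\Big)=\mathbf 1\{s=s'\}.$$
Thus $M$ is a fit. ∎
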